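\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Limits to Zipf's law in random tree ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoyle and Brass traced Zipf's law in annotation data to the fraction $Q(X)$ of
ontology terms with at least $X$ leaf descendants. In a regular tree this
fraction is a staircase, and their simulations indicated that irregular
branching smooths it into a Zipf's law. We determine how far the smoothing can
go in deep Galton--Watson trees with mean number of children $m>1$. If the
number of children $\xi$ is bounded or Poisson, $XQ(X)$ never converges. It has
a log-periodic modulation whose harmonics decay at a rate strictly slower than
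$e^{-\pi^{2}j/\log m}$, and this rate is best possible for bounded laws. In
contrast, for every $m$ we construct a law with exponential tail for which
$XQ(X)$ converges. Finally, for trees in which every node above the last layer
has children, we locate the moment threshold for the exact law $Q(X)=c/X$,
$X\ge2$. This law is attained for every $m$, is attained with finite variance
when $m$ is close to $1$, and is impossible if $\xi^{2}\log\xi$ has finite mean.
\end{abstract}
\maketitle

\section{Introduction}
Much scientific data is made searchable by attaching terms from an ontology to
each record. The frequencies of these terms are very uneven. For the Gene
Ontology \cite{GO}, Kalankesh {\it et al.} \cite{Kalankesh} found that they
follow Zipf's law. Hoyle and Brass \cite{HB} explained this with a lattice-gas
model of annotation, in which the expected frequency of a term $t$ is governed
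by its number of leaf descendants, $LD_t$.

Their calculation of the distribution of $LD_t$ is for a regular tree with $b$
children per node. There the limiting fraction $Q(X)$ of terms with $LD_t\ge X$
equals $1/X$ when $X$ is a power of $b$, and is flat in between. For irregular
trees they pointed to Galton--Watson processes, noted the lack of closed-form
results, and reported simulations in which local variation produces continuous
Zipf-like behaviour \cite[Section 3.2]{HB}. We ask how far this observation can
be improved. Can random branching give $Q(X)\sim c/X$, or even $Q(X)=c/X$? Both
turn out to be possible, but neither is possible with a bounded number of
children.

\subsection{Power laws and their amplitudes}
The exponent in this problem is well understood. De Los Rios \cite{DLR} obtained
the inverse square law for subtree sizes in supercritical trees, and Caldarelli
{\it et al.} \cite{Caldarelli} applied it to taxonomies. Yule's continuous time
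model \cite{Yule} can produce the tail $1/X$ exactly, but it has no layers. Our
concern is the amplitude, which in a layered tree may be periodic in $\log X$.

Such amplitudes go back to Harris \cite{Harris} and are often nearly constant
\cite{BB}, so simulation is a poor guide to whether they are constant. Derrida,
Itzykson and Luck \cite{DIL} related them to Julia sets. Derfel, Grabner and Vogl
\cite{DGV}, and Costin and Giacomin \cite{CG}, proved non-constancy for periodic
functions describing Poincar\'e functions of polynomials at infinity. Those are
different functions from ours, but the idea of detecting oscillations through
complex singularities comes from this literature. Closest to our setting, Feng,
Fu and Sun \cite{FFS} obtained log-periodic tails, using the Mellin transform of
the martingale limit, for a process with one or two children stopped at a
geometric time. Proposition~\ref{prop} below is of that type, and we claim no
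novelty for it. Our contributions are Theorems~\ref{th:lower}--\ref{th:exact}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the
lower bound on the modulation and its sharpness. Section~\ref{sec:flat}
constructs ontologies with no modulation, and Section~\ref{sec:exact} treats the
exact law. Section~\ref{sec:disc} discusses what remains open. A path-lifting
argument and two proofs of positivity are placed in the appendices.

\section{Leaf descendant counts in a random ontology}\label{sec:model}
Starting from a root, give each node an independent number $\xi$ of children,
with generating function $f(u)=\sum_n p_nu^n$ and mean $m\in(1,\infty)$. Stop at
layer $L$. The leaves are the nodes of layer $L$ and the earlier nodes without
children, and a leaf has $LD_t=1$. Let $Z_k$ be the size of layer $k$, let $Y_k$
be the number of leaves when the tree is stopped at layer $k$, and let $f^k$
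denote the $k$th iterate of $f$.

We use the following standard facts \cite[Chapter I]{AN}. On survival,
$Z_{k+1}/Z_k\to m$ almost surely. In the open unit disc $f^k$ converges to the
extinction probability. If $\E\xi^2<\infty$, then $Z_k/m^k\to W$ almost surely
and in $L^2$, with $\E W=1$ and $W>0$ almost surely on survival. If also $\xi$
is not constant, $W$ has no atoms in $(0,\infty)$.

On survival, layer $L-k$ contains a fraction of the nodes tending to
$(1-1/m)m^{-k}$, and these limits sum to one. The counts $LD_t$ in that layer are
independent copies of $Y_k$. The fraction of nodes with $LD_t\ge X$ therefore
converges in probability, given survival, to
\begin{equation}
Q(X)\;=\;\Big(1-\frac1m\Big)\sum_{k\ge0}m^{-k}\,\mathbb{P}(Y_k\ge X)\;.
\label{eq:Q}
\end{equation}
This is a fringe distribution in the sense of Aldous \cite{Aldous}.

The function $Q$ also describes the annotations. In the model of \cite{HB}, with
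equally likely classes, the expected frequency of $t$ is proportional to
${\mathcal N}_t^{1-\lambda}/(1+z{\mathcal N}_t^{-\lambda})$, where
${\mathcal N}_t=LD_t/Y_L$. For fixed $z>0$ and $\lambda\le0$ this increases with
$LD_t$, and its ratio to the value at a leaf tends to $LD_t^{1-\lambda}$. So,
apart from the jump points, $Q(y^{1/(1-\lambda)})$ is the limiting fraction of
terms whose expected frequency is at least $y$ times that of a leaf.

Define
\begin{equation}
c_*=\frac{m-1}{m\log m}\,,\quad \kappa=1+\frac{p_0}{m-1}\,,\quad
\tau_j=\frac{2\pi j}{\log m}\,,\quad \mu_j=\E\,W^{1+i\tau_j}\;.
\end{equation}

\begin{proposition}\label{prop}
If $\E\xi^2<\infty$, then $XQ(X)-\Psi(X)\to0$ as $X\to\infty$, where
$\Psi(mx)=\Psi(x)$ and $\Psi$ has the Fourier series
\begin{equation}
\kappa c_*\sum_{j\in\mathbb Z}\frac{\mu_j}{1+i\tau_j}\,(x/\kappa)^{-i\tau_j}\;.
\label{eq:Fourier}
\end{equation}
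The function $\Psi$ is continuous unless $\xi$ is constant. The sequence $XQ(X)$
converges if and only if $\mu_j=0$ for all $j\ne0$, and its limit is then
$\kappa c_*$.
\end{proposition}

To prove this, note that $Y_k$ is non-decreasing. Hence $Q(X)=\E\,m^{-K_X}$,
where $K_X$ is the first $k$ with $Y_k\ge X$. The number of childless nodes in
layer $l$ differs from $p_0Z_l$ by at most $m^{l/2}$ in mean, so
$Y_k/m^k\to\kappa W$ almost surely. Put $S(y)=y\,m^{-\lceil\log_m y\rceil}$ and
\[
\Psi(x)\;=\;\E\big[\kappa W\,S(x/\kappa W)\,;\,W>0\big]\;.
\]
For constant $\xi$ we have $XQ(X)=S(X)=\Psi(X)$. Otherwise $\Psi$ is continuous,
because $W$ has no positive atoms. Take any sequence $X\to\infty$ along which
$\log_mX$ converges modulo one. Almost surely on $W>0$, the numbers
$\log_m(X/\kappa W)$ eventually stay away from the integers, and then
$K_X=\lceil\log_m(X/\kappa W)\rceil$. On extinction, eventually $K_X=\infty$.
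Moreover
\[
Xm^{-K_X}\;\le\;\sup_k Y_k/m^k\;\le\;\frac{m}{m-1}\,\sup_k Z_k/m^k\;,
\]
which is integrable by Doob's inequality. Dominated convergence gives
$XQ(X)-\Psi(X)\to0$. Eq.(\ref{eq:Fourier}) follows from
$\int_{1/m}^1y^{i\tau_j}dy=(1-1/m)/(1+i\tau_j)$. The last assertion follows
because $\log_mX$ is dense modulo one as $X$ runs through the integers.

The continuity of $\Psi$ agrees with the simulations in \cite{HB}. The question
is whether the harmonics $\mu_j$, $j\ne0$, can all vanish.

\section{A lower bound on the modulation}\label{sec:lower}
We measure the decay of the harmonics by
$R=\limsup_{j\to\infty}|\mu_j|^{1/j}$. Note that $|\mu_{-j}|=|\mu_j|\le1$.

\begin{theorem}\label{th:lower}
Let $\xi$ be bounded or Poisson, with mean $m>1$. Then
\begin{equation}
R\;>\;e^{-\pi^2/\log m}\;.
\label{eq:R}
\end{equation}
In particular $XQ(X)$ does not converge. Among laws with mean $m$ and $\xi\le b$,
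the difference $\limsup XQ(X)-\liminf XQ(X)$ is at least some $\delta(b,m)>0$.
For each $m$, the infimum of $R$ over all bounded laws with mean $m$ equals
$e^{-\pi^2/\log m}$.
\end{theorem}

\subsection{A singularity that cannot be cancelled}
For these laws $\phi(s)=\E e^{-sW}$ is the Poincar\'e function of $f$ at the
fixed point $1$. It is entire, with
\begin{equation}
\phi(ms)=f(\phi(s))\;,\qquad \phi(s)=1-s+O(s^2)\;,
\label{eq:Poincare}
\end{equation}
and it is positive and strictly decreasing on the real line. Let
\[
G(u)=\sum_{k\ge0}m^{-k}f^k(u)\;,\qquad
H(s)=G(\phi(s))=\sum_{k\ge0}m^{-k}\phi(m^ks)\;.
\]
These are analytic for $|u|<1$ and $\re s>0$ respectively, and continuous up to
the boundary.

The function $\Theta(s)=\sum_{k\in\mathbb Z}m^ks\,\phi''(m^ks)$ satisfies
$\Theta(ms)=\Theta(s)$. Its terms with $k\ge0$ sum to $sH''(s)$, and the others
sum to $s$ times an entire function. Its Fourier coefficients follow from
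$\int_0^\infty\phi''(s)s^{-i\tau_j}ds=\Gamma(1-i\tau_j)\mu_j$. Therefore
\begin{equation}
H''(s)\;=\;\frac{1}{s\log m}\sum_{j\in\mathbb Z}
\Gamma(1-i\tau_j)\,\mu_j\,s^{i\tau_j}\;+\;\text{an entire function}\;.
\label{eq:H}
\end{equation}
Since $|\Gamma(1-i\tau)|^2=\pi\tau/\sinh\pi\tau$, the series converges uniformly
for $|\arg s|\le\pi/3$. Integrating twice gives
$H(s)=G(1)+s\log s/\log m+O(s)$ as $s\to0$ in that sector, and so
\begin{equation}
\frac{G(1)-G(u)}{1-u}\;=\;-\frac{\log(1-u)}{\log m}+O(1)\;,\qquad
u\to1\,,\;\;|\arg(1-u)|\le\frac\pi4\;.
\label{eq:log}
\end{equation}

We now find this logarithm again at a non-real value of $s$. Let $\gamma(t)$,
$0\le t\le1$, traverse the polygon with successive vertices
$1,\,i/2,\,-1/2,\,-i/2,\,1$. In \ref{app:lift} we show that there is a path
$s(t)$, $0\le t\le1$, with $s(0)=0$ and $\phi(s(t))=\gamma(t)$.

By Eq.(\ref{eq:Poincare}) this path starts into the quadrant $\re s>0$,
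$\im s<0$. For $0<t<1$ it cannot meet the real axis, because $\gamma(t)$ is not
a positive number. Its endpoint $s_0$ satisfies $\phi(s_0)=1$, so if $s_0$ were
real it would be $0$. But then Eq.(\ref{eq:Poincare}) would give $\im s(t)>0$
for $t$ near $1$. Hence $\im s_0<0$.

Suppose that Eq.(\ref{eq:R}) fails. Then the series in Eq.(\ref{eq:H}) converges
locally uniformly for $|\arg s|<\pi$, and $H$ continues analytically to that
region. Since $|\gamma(t)|<1$ for $0<t<1$, the identity $H=G\circ\phi$ persists
along the path. The quotient $(G(1)-H(s))/(1-\phi(s))$ is meromorphic at $s_0$,
so it is either bounded there or has a pole. By Eq.(\ref{eq:log}), however, its
modulus along the path is of exact order $\log(1/|s-s_0|)$. This contradiction
proves Eq.(\ref{eq:R}).

The laws with mean $m$ and $\xi\le b$ form a compact set. On this set
$Z_k/m^k\to W$ uniformly in $L^2$, so each $\mu_j$ depends continuously on the
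law. The function $\sup_{j\ne0}c_*|\mu_j|/|1+i\tau_j|$ is thus positive and lower
semicontinuous, and has a positive minimum. By Eq.(\ref{eq:Fourier}) it is a
lower bound for $\sup\Psi-\inf\Psi$, which gives $\delta(b,m)$.

\subsection{Sharpness of the bound}
The geometric law with mean $m$ has
\begin{equation}
f_0(u)=\frac{u}{m-(m-1)u}\;,\qquad\phi_0(s)=\frac1{1+s}\;,\qquad
\mu_j=\Gamma(2+i\tau_j)\;,
\label{eq:geom}
\end{equation}
and hence $R=e^{-\pi^2/\log m}$. We approximate it by bounded laws.

Mittag-Leffler's summation theorem \cite[Theorem 32]{Hardy} states that
$\sum_n v^n/\Gamma(1+\epsilon n)\to1/(1-v)$ locally uniformly off $[1,\infty)$ as
$\epsilon\downarrow0$. The weights are positive. After truncating and
normalizing, we obtain polynomial probability generating functions $f_l\to f_0$,
locally uniformly off the ray $[m/(m-1),\infty)$. Mixing with a vanishing
multiple of $u$, or of $u^b$ for a fixed $b>m$, makes each mean exactly $m$.

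Fix a small $\eta>0$ and let $\Sigma$ be the sector $|\arg s|\le\pi-\eta$. The
linearization at a repelling fixed point depends continuously on the map, so
$\phi_l\to\phi_0$ uniformly near $0$. The set $\phi_0(\Sigma)$ avoids the ray.
Finitely many applications of Eq.(\ref{eq:Poincare}) therefore give uniform
convergence on $\Sigma\cap\{|s|\le3m\}$. For large $l$ it follows that
$|\phi_l|<1$ on $\Sigma\cap\{3\le|s|\le3m\}$. Since $f_l$ maps the unit disc into
itself, $\phi_l$ is bounded on all of $\Sigma$.

For such a law $H$, and hence $\Theta$, is analytic inside $\Sigma$. The Fourier
coefficients $\Gamma(1-i\tau_j)\mu_j/\log m$ are then
$O(e^{-(\pi-2\eta)|\tau_j|})$. Thus $R\le e^{-\pi(\pi-4\eta)/\log m}$, and
letting $\eta\to0$ completes the proof of Theorem~\ref{th:lower}.

\section{Ontologies with no modulation}\label{sec:flat}
Bounded, Poisson and geometric laws all leave a modulation. Nevertheless, it is
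not a necessary consequence of having layers.

\begin{theorem}\label{th:flat}
For every $m>1$ there is a law with mean $m$, $p_0=0$ and exponentially decaying
tail, for which $XQ(X)\to(m-1)/(m\log m)$.
\end{theorem}

We choose $W$ first and recover the law from it. Following the familiar device
for producing Benford's law exactly \cite{Hamming}, we include an independent
factor that covers one logarithmic period. Let $\widetilde W$ be a standard
exponential variable divided by an independent uniform variable on $[1,m]$. Then
\begin{equation}
\E\,\widetilde W^{1+i\tau}\;=\;\Gamma(2+i\tau)\,
\frac{1-m^{-i\tau}}{i\tau\,(m-1)}\;,
\label{eq:zero}
\end{equation}
which vanishes at every $\tau_j\ne0$. The difficulty is to show that
$\widetilde W$ arises from a branching process. Its Laplace transform is
\begin{equation}
\psi(s)\;=\;\frac1{m-1}\int_1^m\frac{x\,dx}{x+s}
\;=\;1-\frac{s}{m-1}\log\frac{s+m}{s+1}\;.
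\end{equation}
As $\psi$ has a simple zero at infinity, the relation
\begin{equation}
f(\psi(s))\;=\;\psi(ms)
\label{eq:deff}
\end{equation}
defines a power series $f(u)=\sum_{n\ge1}p_nu^n$ near $0$. It begins with
$p_1=1/m$ and $p_2=4(m^3-1)/(3m^2(m+1)^2)$. In \ref{app:pos} we prove that
$p_n\ge0$ for all $n$ and all $m>1$.

On $(-1,\infty)$ the function $\psi$ is analytic with negative derivative. So
Eq.(\ref{eq:deff}) continues $f$ analytically along $[0,r)$, where
\[
r\;=\;\psi(-1/m)\;=\;1+\frac{\log(m+1)}{m(m-1)}\;>\;1\;.
\]
By Pringsheim's theorem the series has radius of convergence at least $r$.
Eq.(\ref{eq:deff}) at $s=0$ gives $f(1)=1$ and $f'(1)=m$. Thus $f$ is a
probability generating function with mean $m$ and exponential tail. Finally, for
$s>0$,
\[
\psi(s)\;=\;\E\,\psi(s/m^k)^{Z_k}\;\longrightarrow\;
\E\exp\big(-sW\,\E\widetilde W\big)\;,
\]
so $W$ has the law of $\widetilde W/\E\widetilde W$. Theorem~\ref{th:flat} now
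follows from Eq.(\ref{eq:zero}) and Proposition~\ref{prop}.

\section{Ontologies that obey Zipf's law exactly}\label{sec:exact}
We say that the exact law holds, with constant $c>0$, if $Q(X)=c/X$ for every
integer $X\ge2$. In this section $p_0=0$, so that all leaves are in the last
layer, as in a regular tree.

\begin{theorem}\label{th:exact}
Among laws with $p_0=0$ and finite mean $m>1$ the following hold.
\begin{enumerate}
\item[(a)] For every $m$ and every $0<c<1/m$, some law gives the exact law with
constant $c$.
\item[(b)] There is $m_0>1$ such that, for $1<m<m_0$, some law with finite
variance gives the exact law with constant $c_*$.
\item[(c)] Every law that gives the exact law has $\E\,\xi^2\log\xi=\infty$.
\end{enumerate}
\end{theorem}

\subsection{Reduction to a conformal mapping problem}
Here $Y_k=Z_k$, so the distribution with tail $Q$ has generating function
$P(u)=(1-1/m)\sum_km^{-k}f^k(u)$. This is the unique bounded solution on $[0,1]$
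of $P(f(u))=mP(u)-(m-1)u$. The exact law says that $P=P_c$, where
\begin{eqnarray}
P_a(u)&=&(1-a)u+a\Big[1+\frac{1-u}{u}\log(1-u)\Big]\nonumber\\
&=&(1-a)u+a\int_0^1\frac{(1-t)\,u}{1-tu}\,dt\;.
\label{eq:Pa}
\end{eqnarray}
Since $mP_c(u)-(m-1)u=P_{mc}(u)$, a law with mean $m$ gives the exact law if and
only if
\begin{equation}
P_c(f(u))\;=\;P_{mc}(u)\;.
\label{eq:conj}
\end{equation}
Any probability generating function solving Eq.(\ref{eq:conj}) does have mean
$m$, because $1-P_a(1-w)\sim aw\log(1/w)$ as $w\downarrow0$.

For $u>1$ and any $a>0$, the boundary value is
$P_a(u+i0)=\beta_a(\eta)+i\pi\eta$, with
\begin{equation}
\eta=a\Big(1-\frac1u\Big)\;,\qquad
\beta_a(\eta)=1+\frac{(1-a)\eta}{a-\eta}+\eta\log\frac{a-\eta}{\eta}\;.
\label{eq:beta}
\end{equation}
Let $0<c<1$. By Eq.(\ref{eq:Pa}), $P_c$ maps the upper half-plane $\HH$ into
itself, maps $(-\infty,1]$ increasingly onto itself, and is asymptotic to
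$(1-c)u$ at infinity. By Eq.(\ref{eq:beta}) it is injective on the whole
boundary of $\HH$. The argument principle shows that it maps $\HH$ conformally,
and its closure homeomorphically, onto
\[
D_c\;=\;\HH\setminus\{x+i\pi\eta\,:\,0<\eta<c,\;x\ge\beta_c(\eta)\}
\]
and its closure. This is a Jordan domain on the Riemann sphere.

Now let $c\le c_*$, noting that $1/m<c_*<1$. We have
$\partial\beta_a/\partial a=\eta(a-1)/(a-\eta)^2$, and $a/(a-\eta)$ decreases
with $a$. For $0<\eta<c$ this gives
\[
\beta_{mc}(\eta)-\beta_c(\eta)\;\le\;
\frac{\eta}{(1-\eta)^2}\int_c^{mc}\frac{a-1}{a^2}\,da
\;=\;\frac{\eta\log m}{(1-\eta)^2}\Big(1-\frac{c_*}{c}\Big)\;\le\;0\;.
\]
Consequently
\begin{equation}
P_{mc}(u+i0)\in\overline{D}_c\qquad\text{for all }u\ge1\;.
\label{eq:cut}
\end{equation}

We shall combine this with a simple {\it inclusion principle}. Suppose that a
non-constant analytic function on $\HH$, or on a half-disc, is continuous on the
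closure as a map to the sphere, sends the boundary into $\overline{D}_c$, and
omits a point outside $\overline{D}_c$. Then it maps the interior into $D_c$.
Indeed its image is open, and meets the connected complement of
$\overline{D}_c$ in a proper subset that is relatively open and closed.

\subsection{Construction of the laws}
If $mc<1$, then $P_{mc}$ maps $\HH$ into $\HH$ and $(-\infty,1]$ onto itself. By
Eq.(\ref{eq:cut}) and the inclusion principle, $f=P_c^{-1}\circ P_{mc}$ maps
$\HH$ into $\HH$. It is continuous up to the boundary and real on $(-\infty,1]$,
with $f(0)=0$ and $f(1)=1$. Nevanlinna's representation of such a function
\cite{Donoghue} is
\[
f(u)\;=\;\alpha u+\int_{[1,\infty)}\frac{u}{t(t-u)}\,d\nu(t)\;,\qquad
\alpha\ge0\,,\;\;\nu\ge0\;.
\]
Its Taylor coefficients are non-negative and sum to $f(1)=1$. This proves (a).

For $c=c_*$ we have $mc>1$, and $P_{mc}$ no longer preserves $\HH$. In
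\ref{app:var} we show that $P_c^{-1}\circ P_{mc}$ is still a probability
generating function when $m$ is close to $1$. We show next that its variance is
finite, which proves (b).

\subsection{The moment threshold}
Statement (c) is immediate if $\E\xi^2=\infty$. If the variance is finite,
Proposition~\ref{prop} forces $c=c_*$. For both (b) and (c), then, consider any
probability generating function solving Eq.(\ref{eq:conj}) with $c=c_*$.

Write $u=1/(1+v)$ and $f(u)=1/(1+mv(1+\zeta))$, so that $\zeta\to0$ as
$v\downarrow0$. We have
\[
1-P_a(u)\;=\;av\log(1/v)+(1-a)v+(2a-1)v^2+O(v^3)\;.
\]
Substitute this in Eq.(\ref{eq:conj}), divide by $mv$, and use
$c\log m=1-1/m$. The result is
\[
\zeta\,\big(c\log(1/v)+O(1)\big)\;=\;\frac{(m-1)(m+1-2mc)}{m}\,v+o(v)\;.
\]
The number $mc=(m-1)/\log m$ is the logarithmic mean of $1$ and $m$, which is
less than $(m+1)/2$. So $A=(m-1)(m+1-2mc)/c$ is positive. The choice $\zeta=0$
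corresponds to the geometric law of Eq.(\ref{eq:geom}), and comparison with it
gives
\begin{equation}
\frac{f(1-w)-1+mw}{w^2}\;=\;m(m-1)-\frac{A+o(1)}{\log(1/w)}\;,\qquad
w\downarrow0\;.
\label{eq:second}
\end{equation}
The left side increases to $\E\binom\xi2$. Hence the variance is finite and
$\E\binom\xi2=m(m-1)$.

Let $\Delta(w)$ be $\E\binom\xi2$ minus the left side of Eq.(\ref{eq:second}).
Taylor's formula gives $0\le\Delta(w)\le\E\min(\xi^2,\xi^3w)$, so
\[
\int_0^1\Delta(w)\,\frac{dw}{w}\;\le\;\E\,\xi^2(1+\log\xi)\;.
\]
The integral diverges by Eq.(\ref{eq:second}). This proves (c).

\section{Discussion and Conclusions}\label{sec:disc}
The smoothing reported by Hoyle and Brass \cite{HB} is real, but its extent
depends on the tail of the number of children. For laws with $p_0=0$ our results
are summarized by
\[
\begin{array}{lcc}
\text{class of laws} & Q(X)\sim c/X & Q(X)=c/X,\;X\ge2\\[2pt]\hline
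\text{bounded} & \text{impossible} & \text{impossible}\\
\text{exponential tail} & \text{possible for all }m & \text{impossible}\\
\E\,\xi^2\log\xi<\infty & \text{possible for all }m & \text{impossible}\\
\E\,\xi^2<\infty & \text{possible for all }m & \text{possible for }m\text{ near }1\\
\E\,\xi<\infty & \text{possible for all }m & \text{possible for all }m
\end{array}
\]
Thus the exponent found in \cite{DLR,Caldarelli,HB} is robust, whereas a
constant amplitude requires a specially tuned, unbounded law. By
Section~\ref{sec:model}, these conclusions carry over to expected term
frequencies in the lattice-gas model at fixed $z$ and $\lambda\le0$.

The unavoidable modulation need not be large. For the geometric law,
Eq.(\ref{eq:Fourier}) gives the first harmonic a relative amplitude of
$2|\Gamma(1+i\tau_1)|$. This is about $10^{-5}$ at $m=2$ and about $0.11$ at
$m=10$. As with other near-constancy phenomena \cite{BB,CG}, a simulation can
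therefore suggest a pure power law where none holds.

Several questions remain. Our bound $\delta(b,m)$ comes from compactness, and we
have not determined its dependence on $b$. We have not determined the full range
of $m$ in Theorem~\ref{th:exact}(b). All our constructions allow nodes with a
single child, and our results concern trees rather than ontologies with multiple
inheritance.

\appendix
\section{\label{app:lift}}
We lift the polygon $\gamma$ of Section~\ref{sec:lower} through $\phi$. Let
$\chi$ be the local inverse of $\phi$ near $1$, with $\chi(1)=0$.\newline

\noindent\underline{\bf Poisson laws:}

\noindent Here $f(u)=e^{m(u-1)}$, with inverse $h(u)=1+(\log u)/m$. Continuing
the logarithm along $\gamma$ gives a path $\gamma_1$ from $1$ to $1+2\pi i/m$,
which lies in $\HH$ apart from its initial point. The principal branch of $h$
maps $\HH$ into itself and contracts a disc about $1$. By Montel's theorem and
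the identity theorem, $h^k\to1$ locally uniformly in $\HH$, and hence uniformly
on $\gamma_1$. For large $k$, the path $m^{k+1}\chi(h^k(\gamma_1(t)))$ is the
required lift.\newline

\noindent\underline{\bf Bounded laws:}

\noindent Paths can be lifted locally through a non-constant entire function,
including at critical points. A maximal lift of $\gamma$ therefore either
reaches $t=1$, or tends to infinity while $\phi$ tends to a point $a$ of
$\gamma$. We show that such an asymptotic value $a$ must be a non-repelling
periodic point of $f$. This excludes the second case, since the only periodic
point in the open unit disc is the extinction probability, which is not on
$\gamma$, and $1$ is repelling. Asymptotic values of Poincar\'e functions are
studied by similar means in \cite{DO,DGV}; we include the argument for
completeness.

Call two curves tending to infinity equivalent if $\phi$ has the same finite
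limit $a$ on both and, for every $\epsilon>0$, their tails lie in one component
of $\{|\phi-a|<\epsilon\}$. The Denjoy--Carleman--Ahlfors theorem
\cite[Chapter XI]{Nev} implies that an entire function of finite order has only
finitely many equivalence classes. As $f$ is a polynomial,
Eq.(\ref{eq:Poincare}) shows that $\phi$ has finite order.

Let $\phi\to a$ along a curve $\alpha$. Along $\alpha/m^k$ the function $\phi$
must tend to one of the finitely many solutions of $f^k(u)=a$. Two of these
curves, say $\alpha/m^{k+p}$ and $\alpha/m^k$, are equivalent. Multiplication by
$m$ preserves equivalence, so $\alpha$ and $m^p\alpha$ are equivalent and
$f^p(a)=a$.

Suppose that $|(f^p)'(a)|>1$. Take a small disc $B$ about $a$ on which $f^p$ is
injective and has a contracting inverse branch $h:B\to B$. For arbitrarily large
$s\in\alpha$ there is a path from $s$ to $m^ps$ on which $\phi$ takes values in
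$B$. For $z$ on this path, both $\phi(z/m^p)$ and $h(\phi(z))$ are continuous
solutions $u$ of $f^p(u)=\phi(z)$. They agree at $z=m^ps$, and so they agree
throughout, by injectivity on $B$. The path divided by $m^p$ is therefore
another path of the same kind, and by induction
\[
\phi(s/m^{pk})\;=\;h^k(\phi(s))\;\longrightarrow\;a\;.
\]
Thus $a=\phi(0)=1$. We may then take $B$ so small that $\chi$ is bounded on $B$
and $\chi\circ h=\chi/m^p$. Applying $\chi$ for large $k$ gives
$s=\chi(\phi(s))$, which is impossible for large $s$.

\section{\label{app:pos}}
We prove that the coefficients defined by Eq.(\ref{eq:deff}) are non-negative.
Put $d=m-1$ and
\[
g(x)\;=\;1+\frac xd\,\log\Big|\frac{m-x}{1-x}\Big|\;.
\]
For $1/m<y<1$ we have $\psi(-y)=g(y)$ and
$g'(y)=d^{-1}\int_1^m x(x-y)^{-2}dx>0$. For $1<x<m$ write
\[
\psi(-x-i0)\;=\;g(x)+i\pi x/d\;=\;\rho(x)e^{i\theta(x)}\;,\qquad0<\theta<\pi\;.
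\]

\noindent\underline{\bf Reduction to an inequality independent of $n$:}

\noindent We have $\psi(ms)=(m/d)\int_{1/m}^1y(y+s)^{-1}dy$. Substituting
$u=\psi(s)$ in $np_n=(2\pi i)^{-1}\oint u^{-n}df$ gives
\[
p_n\;=\;\frac{m}{nd}\int_{1/m}^1y\,dy\;\frac1{2\pi i}\oint
\frac{\psi(s)^{-n}}{(s+y)^2}\,ds\;,
\]
where the contour is a large anticlockwise circle. The function $1/\psi$ is
analytic off $[-m,-1]$ and continuous up to each side of this cut. Shrinking the
contour onto the pole and the cut, the normalized contour integral becomes
\[
n\,g'(y)\,g(y)^{-n-1}\;-\;\frac1\pi\int_1^m
\frac{\rho(x)^{-n}\sin n\theta(x)}{(x-y)^2}\,dx\;.
\]
Now $|\sin n\theta|\le n\sin\theta=n\pi x/(d\rho)$. It follows that
\begin{equation}
p_n\;\ge\;\int g(y)^{-n-1}d\Pi-\int\rho(x)^{-n-1}d\Pi\;,\qquad
d\Pi=\frac{m}{d^2}\,\frac{xy\,dy\,dx}{(x-y)^2}\;,
\label{eq:Pi}
\end{equation}
where $(y,x)$ ranges over $(1/m,1)\times(1,m)$. Both integrals are finite for
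$n\ge1$. Indeed, at distance $\epsilon$ from $1$ the marginal densities are
$O(1/\epsilon)$, while $g$ and $\rho$ are of order $\log(1/\epsilon)$. By
integration over level sets, it suffices to prove
\begin{equation}
\Pi\{g(y)\le v\}\;\ge\;\Pi\{\rho(x)\le v\}\qquad\text{for every }v>0\;.
\label{eq:dom}
\end{equation}

\noindent\underline{\bf Evaluation of the two sides:}

\noindent Let $M_1(v)$ be the left side of Eq.(\ref{eq:dom}). It vanishes for
$v\le r=g(1/m)$, and has derivative $(m/d)g^{-1}(v)<m/d$ for $v>r$. As
$1-g^{-1}(v)$ decays exponentially, $M_1(v)-mv/d$ decreases to a finite limit
$\ell$. Thus $M_1(v)\ge mv/d+\ell$ for all $v$.

Let $M_2(x)=\Pi\big((1/m,1)\times(x,m)\big)$. The difference
$M_2(1+\epsilon)-M_1(g(1-\epsilon))$ equals
\[
\Pi\big((1-\epsilon,1)\times(1+\epsilon,m)\big)-
\Pi\big((1/m,1-\epsilon)\times(1,1+\epsilon)\big)\;.
\]
Both terms tend to $(m/d^2)\log2$ as $\epsilon\to0$. Also
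$g(1+\epsilon)-g(1-\epsilon)\to0$. Hence $M_2(x)-mg(x)/d\to\ell$ as
$x\downarrow1$. Direct differentiation now gives
\[
M_2(x)\;=\;\frac md\,g(x)+\ell+\frac{m}{d^2}\int_1^xq(t)\,dt\;,
\]
where
\[
q(t)=\log\frac{t-1/m}{m-t}+(t-1)\log\frac{t-1/m}{t-1}
+\frac{t}{m-t}+\frac{t}{mt-1}\;.
\]

Eq.(\ref{eq:dom}) is trivial if $\rho>v$ everywhere. Otherwise let $x$ be the
first point with $\rho(x)=v$. Since $\rho\to\infty$ at $1$, we have
$\rho'(x)\le0$, and the right side of Eq.(\ref{eq:dom}) is at most $M_2(x)$. It
remains to prove that
\begin{equation}
d\,\big(\rho(x)-g(x)\big)\;\ge\;\int_1^xq(t)\,dt\qquad
\text{whenever }\rho'(x)\le0\;.
\label{eq:goal}
\end{equation}

\noindent\underline{\bf Location of the point $x$:}

\noindent Set
\[
\sigma=\frac{x-1}{d}\,,\quad k=\frac{x}{x-1}\,,\quad
V=\log\frac{1-\sigma}{\sigma}\,,\quad w=\frac{1}{k\sigma}+V\;,
\]
so that $g=xw/d$ and $\rho=(x/d)\sqrt{w^2+\pi^2}$. The condition $\rho'(x)\le0$
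reads
\[
w\Big(\frac1{k\sigma}+\frac{k}{1-\sigma}\Big)\;\ge\;w^2+\pi^2\;.
\]
This forces $w>0$, and it rearranges to $J\ge\pi^2$, where
\[
J\;=\;2+2\cosh V+V\Big[k(1+e^{-V})-\frac{1+e^V}{k}\Big]-V^2\;.
\]
The bracket increases with $k$, and $k>1$. If $V\le0$, comparison with $k=1$
gives $J\le2+2\cosh V-2V\sinh V\le4$. If $V>0$ and $k\le3$, maximizing each term
separately gives
\begin{eqnarray*}
J&\le&2+e^V(1-V/3)+e^{-V}(1+3V)+(8V/3-V^2)\\
&\le&2+e^2/3+3e^{-2/3}+16/9\;<\;8\;.
\end{eqnarray*}
Both cases contradict $J\ge\pi^2$. Therefore $\sigma<1/2$ and $k>3$.\newline

\noindent\underline{\bf Completion of the estimate:}

\noindent Applying $\log z\le z-1$ to both logarithms gives
$q(t)\le2t/(m-t)+1/d$. Since $\sigma<1/2$,
\[
\int_1^xq(t)\,dt\;\le\;2x\log\frac1{1-\sigma}+\sigma
\;\le\;(4\log2+1)\,x\sigma\;<\;3.8\,x\sigma\;.
\]
Next we bound $\sigma(2V+\pi)$. For $\sigma\le1/3$ it is at most $2/e+\pi/3$,
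because $\sigma V\le1/e$. For $\sigma\ge1/3$ it is at most $2-(4-\pi)/3$, because
$V\le1/\sigma-2$. Both bounds are below $1.8$, so
$\sigma(2w+\pi)<2/3+1.8<2.5$. Hence
\[
d(\rho-g)\;=\;x\big(\sqrt{w^2+\pi^2}-w\big)\;\ge\;\frac{\pi^2x}{2w+\pi}
\;>\;\frac{\pi^2}{2.5}\,x\sigma\;>\;3.9\,x\sigma\;.
\]
This proves Eq.(\ref{eq:goal}), and so $p_n\ge0$ for every $n\ge1$ and $m>1$.

\section{\label{app:var}}
Let $m=e^{2\epsilon}$ and $c=c_*$, so that $c=1-\epsilon+O(\epsilon^2)$ and
$mc=1+\epsilon+O(\epsilon^2)$. We show that $P_c^{-1}\circ P_{mc}$ is a
probability generating function for small $\epsilon>0$. By Eq.(\ref{eq:Pa}), as
$\epsilon\to0$,
\begin{eqnarray}
P_{mc}(U/\epsilon)-1-\log\epsilon&\to&i\pi-U-\log U\;,\label{eq:limC}\\
P_{c}(F/\epsilon)-1-\log\epsilon&\to&i\pi+F-\log F\;,\label{eq:limc}
\end{eqnarray}
uniformly on compact subsets of $\overline\HH\setminus\{0\}$, with arguments in
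$[0,\pi]$. Near the negative axis the derivatives also converge.\newline

\noindent\underline{\bf Definition of $f$ on a slit disc:}

\noindent We check that $P_{mc}$ sends the boundary of the half-disc
$\{u\in\HH:|u|<1/(2\epsilon)\}$ into $\overline{D}_c$. For $u\ge1$ this is
Eq.(\ref{eq:cut}). On $[-1/(2\epsilon),1]$ the function is real and convex,
negative at the left end and equal to $1$ at the right end. Its values there lie
in $(-\infty,1]$.

On the semicircle $U=e^{i\theta}/2$, the limit in Eq.(\ref{eq:limC}) has
imaginary part $\pi-\theta-\frac12\sin\theta$. This is positive except for a
simple zero at $\theta=\pi$, where $P_{mc}$ is real. So $\im P_{mc}>0$ for
$0\le\theta<\pi$ when $\epsilon$ is small.

We must also avoid the points $x+i\pi\eta$ removed from $\HH$ to form $D_c$. Only
those with $x=\log\epsilon+O(1)$ matter. With $v=\eta/(c-\eta)$ they satisfy
$x\ge1+(1-c)v-\eta\log v$. This forces $v>1$, and then
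\[
x-1-\log(1-c)\;\ge\;(1-c)v-\log\big((1-c)v\big)\;\ge\;1\;.
\]
The left side is bounded, so $v\to\infty$ and $\eta\to1$. After subtracting
$1+\log\epsilon$, these points can therefore accumulate only on the ray
$[1,\infty)+i\pi$. The limiting image of the semicircle has imaginary part $\pi$
only at $\theta=0$, where its real part is $\log2-\frac12<1$. It misses the ray.

By the inclusion principle, $f=P_c^{-1}\circ P_{mc}$ maps the half-disc into
$\HH$. It is continuous on the closure and real on $[-1/(2\epsilon),1]$, with
$f(0)=0$ and $f(1)=1$. Extend it by reflection, and put
$F_\epsilon(U)=\epsilon f(U/\epsilon)$. For $\epsilon<\varrho\le1/2$, Cauchy's
formula on the slit disc gives
\begin{equation}
\epsilon^{1-n}p_n\;=\;\frac1\pi\int_\epsilon^{\varrho}
\frac{\im F_\epsilon(U+i0)}{U^{n+1}}\,dU\;+\;
\frac1{2\pi i}\oint_{|U|=\varrho}\frac{F_\epsilon(U)}{U^{n+1}}\,dU\;.
\label{eq:key}
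\end{equation}
The first integrand is non-negative.\newline

\noindent\underline{\bf Positivity of the coefficients:}

\noindent The bracket in Eq.(\ref{eq:Pa}) equals $-\log(1+|u|)+O(1)$ on
$\overline\HH$. Therefore, uniformly in $F\in\overline\HH$,
\[
P_c(F/\epsilon)-\log\epsilon\;=\;(1+o(1))F-c\log(\epsilon+|F|)+O(1)\;.
\]
For $U\in\overline\HH$ with $1/5\le|U|\le1/2$, this expression is bounded at
$F=F_\epsilon(U)$, by Eq.(\ref{eq:limC}). So $F_\epsilon(U)$ is bounded away
from $0$ and $\infty$, uniformly. By Eqs.(\ref{eq:limC}) and (\ref{eq:limc}),
every limit point $(U,F)$ satisfies
\begin{equation}
F-\log F\;=\;-U-\log U\;.
\label{eq:tree}
\end{equation}

For $U\in[1/3,2/5]$ the right side is real and less than $1$, which no real $F$
can achieve. Hence $\im F_\epsilon$ has a positive lower bound on this interval.
Eq.(\ref{eq:key}) with $\varrho=1/2$ gives
$\epsilon^{1-n}p_n\ge a_1(5/2)^n-a_2\,2^n$, with positive constants $a_1,a_2$
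independent of $n$ and of small $\epsilon$. Thus $p_n>0$ for all $n\ge N$, where
$N$ does not depend on $\epsilon$.

For $n<N$ take $\varrho=1/5$. On the open upper semicircle the right side of
Eq.(\ref{eq:tree}) has imaginary part in $(-\pi,0)$, so $F$ is not real. The
function $F-\log F$ is injective on $\HH$, since its derivative has positive
imaginary part. The unique solution is $F=T(Ue^U)$, where
$T(z)=\sum_{k\ge1}k^{k-1}z^k/k!$ is the inverse of $Te^{-T}$ for $|z|<1/e$. Here
we use that $Ue^U$ lies in the upper half of that disc, which $T$ maps into
$\HH$. By bounded convergence, the second term of Eq.(\ref{eq:key}) tends to the
$n$th Taylor coefficient of $T(Ue^U)$, which is positive. So $p_n>0$ for
$1\le n<N$ as well, once $\epsilon$ is small. Finally $\sum_np_n=f(1)=1$.

\end{document}
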